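# Optimal dynamic regret in Linearly Solvable Markov Decision Processes with arbitrary passive dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online learning in linearly solvable Markov decision processes, where a learner steers a finite Markov chain, paying an adversarial state cost and a relative-entropy control cost. Neu and Gómez (2017) gave a regret bound of order $\log^2T$ against stationary policies, assuming ergodic passive dynamics and fully observed costs. We remove these three restrictions. Our main result is a learner that observes only the costs of the states it visits and has regret $O(\log T+T^{1/3}V^{2/3})$ against every sequence of policies of path length $V$, simultaneously for all $T$ and $V$. Outside one degenerate case, this rate is optimal for each fixed passive dynamics, even with full information. The bound needs two conditions that every irreducible chain satisfies. If either fails, every learner has linear regret against stationary policies. For irreducible chains we also obtain regret $O(1+\log N)$, independently of $T$, against any $N$ sequences of policies.

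## 1 Introduction

In an online Markov decision process (MDP), a learner controls a system with known dynamics while the costs change arbitrarily from round to round. Its performance is usually measured by the regret against the best stationary policy. When all policies mix quickly, regret of order $\sqrt T$ is attainable with full information (Even-Dar et al., 2009) and, up to logarithms and under further conditions, with bandit feedback (Neu et al., 2014). Zhao et al. (2022) study the more demanding *dynamic* regret, measured against changing policies.

This paper concerns the *linearly solvable* MDPs (LMDPs) of Todorov (2006); see also Kappen (2005). Here the learner picks the transition probabilities and pays for their relative entropy from a fixed passive kernel $P$. Guan et al. (2014) introduced the online problem and proved a regret bound of order $T^{3/4+\epsilon}$. Neu and Gómez (2017) obtained order $\log^2T$ for following the leader, and predicted that $\log T$ is possible. To our knowledge, theirs is the best published bound. Both papers assume that $P$ is irreducible, aperiodic and contracting in one step, that the whole cost function is revealed, and that the comparator is stationary. Both proofs also need the comparator to mix quickly (see Section 3).

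We determine the order of the minimax regret without these restrictions.

- **Comparators.** We compete with all sequences of policies, whether or not they mix. The optimal rate is $\log T+T^{1/3}V^{2/3}$, where $V$ is the path length of the sequence.
- **Feedback.** The upper bound uses bandit feedback along one trajectory. The matching lower bound allows full information.
- **Dynamics.** This rate is attainable exactly when the passive chain settles into a single class in a single phase, and its transient part has spectral radius at most $1/e$. Otherwise the regret is linear.

Several ingredients come from earlier work. The rate $T^{1/3}V^{2/3}$ is known, up to logarithms, for curved losses and for linear-quadratic control (Baby and Wang, 2021, 2022; Zhang et al., 2025). Wang et al. (2026) derive it by replacing the comparator with an unbiased random sequence. We use that idea together with Haar expansions, the classical tool for bounded variation (Donoho and Johnstone, 1998). The algorithm closest to ours is the counterfactual tracking method of Xu (2026), which averages the trajectories of $N$ controllers with exponential weights. For linear systems with fully observed, strongly convex costs, Xu obtains regret $O(\log N)$ by letting the gap in Jensen's inequality pay for changes in the weights, building on van der Hoeven et al. (2022).

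That argument does not apply directly to LMDPs. The loss is not strongly convex: averaging two policies that stay in different states creates no Jensen gap. Also, a small change in a slowly mixing policy can change its trajectory completely. We overcome both problems by showing that every comparator is dominated, for all costs at once, by one that mixes quickly. For such comparators, curvature reappears after summing over time.

Section 2 collects the facts we need about LMDPs, and Section 3 defines the learning problem. Section 4 gives the algorithm and the results, Section 5 analyzes the algorithm, and Section 6 discusses limitations. Technical proofs and the lower bounds are in the appendices.

**Notation.** We write $D(\cdot\|\cdot)$ for relative entropy and $\|A\|=\max_x\sum_y|A(y|x)|$ for the norm of a kernel. Kernels act on measures from the right and on functions from the left. The symbols $C$ and $\kappa$ denote large and small positive constants that may change between lines. Unless stated otherwise, they depend only on $P$ and the initial state.

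## 2 Background on linearly solvable MDPs

Let $P$ be a transition kernel on a finite set $\mathcal X$, with smallest positive entry $p_*$. An *edge* is a pair $(x,y)$ with $P(y|x)>0$. A *policy* is a kernel supported on the edges, and a *plan* is a sequence of policies. Given a state cost $c:\mathcal X\to[0,1]$, using policy $Q$ in state $x$ costs $c(x)+D(Q(\cdot|x)\|P(\cdot|x))$. The second term, the control cost, is at most $B=\log(1/p_*)$.

A closed communicating class $\mathcal Y$ of period $d$ splits into $d$ cyclic classes. A *track* is a periodic sequence $\mathcal Y_1,\mathcal Y_2,\dots$ of these classes such that edges lead from $\mathcal Y_t$ to $\mathcal Y_{t+1}$. Once a trajectory reaches a recurrent state, it follows one track forever, whatever the policies.

### 2.1 The Bellman equations

The formulas below are standard (Todorov, 2006). Suppose that $P$ is irreducible. Let $e^{-\lambda}$ and $e^{-v}$ be the Perron eigenvalue and right eigenvector of $\operatorname{diag}(e^{-c})P$. The policy with the smallest average cost is
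$$Q^*(y|x)=P(y|x)\,e^{\lambda-c(x)+v(x)-v(y)}.$$
Consequently, every distribution $q$ on the successors of $x$ satisfies
$$c(x)+D(q\|P(\cdot|x))=\lambda+v(x)-\langle q,v\rangle+D(q\|Q^*(\cdot|x)).\tag{1}$$

For state costs $\theta=(\theta_t)$ on an interval of rounds $I=\{r,\dots,r'\}$, the optimal plan $G^\theta$ is given by
$$z_{r'+1}=1,\qquad z_t=e^{-\theta_t}Pz_{t+1},\qquad G_t^\theta(y|x)=\frac{P(y|x)z_{t+1}(y)}{(Pz_{t+1})(x)}.\tag{2}$$

### 2.2 Two convex formulations

Let $\mathbf U$ be the law of a trajectory $(X_r,\dots,X_{r'+1})$ along edges, with $X_r\sim\nu$ and state marginals $\mu_t^{\mathbf U}$. Let $\mathbf P$ and $\mathbf G^\theta$ be the laws generated from $\nu$ by $P$ and $G^\theta$. Define
$$\Lambda_\theta(\mathbf U)=\sum_{t\in I}\langle\mu_t^{\mathbf U},\theta_t\rangle+D(\mathbf U\|\mathbf P).$$
This is convex in $\mathbf U$ for fixed $\nu$. When $\mathbf U$ comes from a plan, it is the expected total cost of that plan, by the chain rule. Multiplying the kernels in (2) gives $d\mathbf G^\theta/d\mathbf P=e^{-\sum_t\theta_t(X_t)}/z_r(X_r)$. Hence, with $F(\theta)=-\langle\nu,\log z_r\rangle$,
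$$\Lambda_\theta(\mathbf U)=F(\theta)+D(\mathbf U\|\mathbf G^\theta),\qquad \frac{\partial F}{\partial\theta_t(x)}=\mu_t^{\mathbf G^\theta}(x).\tag{3}$$

The second formulation, due to Neu and Gómez (2017), concerns one round. For a distribution $\pi$ on edges, put $\mu^\pi(x)=\sum_y\pi(x,y)$ and $Q^\pi(y|x)=\pi(x,y)/\mu^\pi(x)$. Rows with $\mu^\pi(x)=0$ are taken from $P$. The cost of $\pi$ is
$$f(\pi;c)=\sum_x\mu^\pi(x)\Big(c(x)+D(Q^\pi(\cdot|x)\|P(\cdot|x))\Big).$$
For a mixture $\pi=\sum_iw(i)\pi^i$, expanding the logarithms gives
$$\sum_iw(i)f(\pi^i;c)-f(\pi;c)=\sum_iw(i)\sum_x\mu^{\pi^i}(x)\,D\big(Q^{\pi^i}(\cdot|x)\|Q^\pi(\cdot|x)\big).\tag{4}$$

## 3 Online learning against changing policies

The learner knows $P$ and the initial state $X_1=x_1$. We discard the states that cannot be reached from $x_1$. An oblivious environment fixes costs $c_t:\mathcal X\to[0,1]$. Round $t$ proceeds as follows.

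1. The learner selects a policy $Q_t$.
2. It pays $\ell_t(X_t,Q_t)=c_t(X_t)+D(Q_t(\cdot|X_t)\|P(\cdot|X_t))$.
3. It observes $X_{t+1}\sim Q_t(\cdot|X_t)$, together with either $c_t$ (*full information*) or only $c_t(X_t)$ (*bandit feedback*).

Let $\mathcal L_T(U)$ be the expected cost of following the plan $U=(U_1,U_2,\dots)$ for $T$ rounds from $x_1$. The regret against $U$ and the path length of $U$ are
$$R_T(U)=\mathbb E\sum_{t=1}^T\ell_t(X_t,Q_t)-\mathcal L_T(U),\qquad V_T(U)=\sum_{t<T}\|U_{t+1}-U_t\|.$$
The minimax regret $\mathcal R_T(V)$ is the infimum over learners of the supremum of $R_T(U)$ over all costs and all plans with $V_T(U)\le V$. The case $V=0$ is the regret defined by Neu and Gómez.

Comparators that do not mix matter even when $V=0$. Take two states, let $P$ switch between them with probability $0.7$, and let $x_1=1$. This kernel meets the assumptions of Neu and Gómez. Set $c_t(x)=0$ if $x\equiv t\pmod 2$ and $c_t(x)=1$ otherwise. The average cost function tends to the constant $1/2$. The leader therefore tends to $P$, and its expected cost per round tends to $1/2$. The stationary policy that always switches pays $\log(10/7)<0.36$ per round.

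Thus following the leader can have linear regret against the class of *all* stationary policies. The first lemma in Section 5.2 of Neu and Gómez applies a mixing bound to the best policy in hindsight, which need not satisfy it. We read their theorem as concerning comparators of bounded mixing time, the class used by Guan et al. Our results need no such qualification.

## 4 Algorithm and main results

The algorithm takes a track $(\mathcal Y_t)$ in a closed class $\mathcal Y$ and a countable family of plans $U^i$ on $\mathcal Y$, each positive on every edge. Let $\pi^i_t$ be the law of $(X_t,X_{t+1})$ under $U^i$ when $X_1$ is uniform on $\mathcal Y_1$, and let $\mu_t^i$ be its first marginal. These laws do not depend on the costs. The algorithm averages them with exponential weights.

> **Algorithm 1: Exponential weights over plans**
>
> **Input:** $P$, a track, plans $(U^i)$, a positive prior $w_1$, and $\eta>0$.
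>
> **For** $t=1,2,\dots$:
> 1. Form $\pi_t=\sum_iw_t(i)\pi_t^i$ and $\mu_t=\mu^{\pi_t}$. Play $Q_t=Q^{\pi_t}$.
> 2. If $X_t\notin\mathcal Y_t$, set $w_{t+1}=w_t$.
> 3. Otherwise set $\hat c_t(x)=\mathbb 1\{x=X_t\}\,c_t(X_t)/\mu_t(X_t)$ and
> $$w_{t+1}(i)\propto w_t(i)\exp\big(-\eta f(\pi_t^i;\hat c_t)\big).$$

The estimate $\hat c_t$ is biased, because $\mu_t$ is not the conditional law of $X_t$. The analysis shows that the total bias is of second order. Our two assumptions are the following.

**Assumption 1.** There is a track $(\mathcal Y_t)$, in a closed class $\mathcal Y$, such that the passive chain started at $x_1$ satisfies $\mathbb P[X_t\in\mathcal Y_t]\to1$.

**Assumption 2.** The restriction of $P$ to the transient states has spectral radius $\varrho\le1/e$. If there are no transient states, we set $\varrho=0$.

Every irreducible $P$ satisfies both assumptions from every initial state, even if it is periodic. The threshold $1/e$ arises because remaining transient costs $\log(1/\varrho)$ per round in control and saves at most $1$ in state cost.

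**Theorem 1.** *Let $P$ be any transition kernel on a finite set.*

*(a) If Assumptions 1 and 2 hold, then Algorithm 1, with inputs depending only on $P$ and $x_1$, guarantees under bandit feedback that*
$$R_T(U)\le C\big(\log T+T^{1/3}V_T(U)^{2/3}\big)$$
*for all $T\ge2$, all cost sequences and all plans $U$.*

*(b) If both assumptions hold and $\mathcal Y$ is not a deterministic cycle, then for all large $T$ and all $V\in[0,T]$, even with full information,*
$$\mathcal R_T(V)\ge\kappa\big(\log T+T^{1/3}V^{2/3}\big).$$

*(c) If either assumption fails, then $\mathcal R_T(0)\ge\kappa T$ for all large $T$, even with full information.*

Against finitely many plans, neither their path length nor the horizon needs to enter the bound.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For any $T\ge2$ and any $N$ plans, there is a learner with bandit feedback whose regret against each of them is at most $C(1+\log N)$ if $\varrho<1/e$, and at most $C\log(NT)$ if $\varrho=1/e$.*

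Parts (b) and (c) of Theorem 1 are proved in Appendix B.

## 5 Analysis

Throughout this section both assumptions hold. Then $\mathcal Y$ is the only closed class, and under any learner $X_t\in\mathcal Y$ implies $X_t\in\mathcal Y_t$. Fix a positive multiple $H$ of the period such that $P^H(y|x)>0$ whenever $x$ and $y$ lie in the same cyclic class.

For $0<a\le p_*$, call a policy on $\mathcal Y$ *$a$-regular* if it gives probability at least $a$ to every edge of $\mathcal Y$. A plan is $a$-regular if all its policies are. Constants in statements about $a$-regular plans may depend on $a$. We write $\overline{\mathcal L}_T(U)$ for the cost of a plan started uniformly on $\mathcal Y_1$, so that $\overline{\mathcal L}_T(U^i)=\sum_{t\le T}f(\pi_t^i;c_t)$.

We begin with three lemmas, proved in Appendix A. The first says that regular plans forget their initial state.

**Lemma 3.** *There is $\gamma\in[1/2,1)$ such that every $a$-regular plan $U$ and every vector $\zeta$ on $\mathcal Y_r$ with zero sum satisfy*
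$$\|\zeta U_r\cdots U_{t-1}\|_1\le C\gamma^{t-r}\|\zeta\|_1.$$
*In particular, changing the starting distribution on $\mathcal Y_r$ changes the cost over any interval starting at $r$ by at most $C$. If $U^i$ is $a$-regular, then $\pi_t^i\ge b:=a^{H+1}/|\mathcal X|$ on all edges leaving $\mathcal Y_t$.*

The second lemma is the key to handling arbitrary comparators. It is a quantitative form of the principle that Bayes rules form a complete class (Wald, 1950). Put $a_0=p_*(p_*/e)^H$.

**Lemma 4.** *Let $\mathbf U$ be any law of a trajectory along edges of $\mathcal Y$ over an interval $I$. There is an $a_0$-regular plan on $I$ whose law $\mathbf G$, from the same initial distribution, satisfies*
$$\Lambda_c(\mathbf G)\le\Lambda_c(\mathbf U)-D(\mathbf U\|\mathbf G)\qquad\text{for all }c\in[0,1]^{I\times\mathcal Y}.$$

The third lemma bounds what a comparator can gain in transient states. Let $\sigma$ be the number of rounds $t\le T$ with $X_t\notin\mathcal Y$, and let $\Gamma_T=\log\mathbb E_P[e^\sigma]$. Let $\mathcal L^{k,y}(U)$ be the cost of $U$ over rounds $k+1,\dots,T$ from $X_{k+1}=y$, taken to be zero if $k=T$.

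**Lemma 5.** *Every plan satisfies*
$$\mathcal L_T(U)\ge\mathbb E_U\big[\sigma+\mathcal L^{\sigma,X_{\sigma+1}}(U)\big]-\Gamma_T.$$
*Moreover, $\mathbb E_P[\sigma]\le C$ and $\Gamma_T\le C\log T$ for $T\ge2$. If $\varrho<1/e$, then $\Gamma_T\le C$.*

We now analyze Algorithm 1 on a family of $a$-regular plans. As in Even-Dar et al. (2009) and Neu and Gómez (2017), we first bound an idealized regret and then relate it to the true one.

### 5.1 Regret in the idealized problem

The learner follows $P$ and keeps its prior until round $t_0=\sigma+1$. In Lemmas 6–9 we condition on the trajectory up to $X_{t_0}$, and time indices range over $t_0,\dots,T$.

Put $g_t(i)=f(\pi_t^i;\hat c_t)$, which lies in $[0,M]$ for $M=B+1/b$. We assume $e^{\eta M}\le1/\gamma$. Then $\eta M\le1$ and
$$\gamma\le w_{t+1}(i)/w_t(i)\le1/\gamma.\tag{5}$$
The constants in Lemmas 6–9 do not depend on $\eta$. Define
$$s_t^2=\sum_iw_t(i)\|\pi_t^i-\pi_t\|_1^2,\qquad S=\sum_ts_t^2,\qquad J_t=\langle w_t,g_t\rangle-f(\pi_t;\hat c_t).$$
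Thus $s_t$ measures the disagreement among the plans, and $J_t\ge0$ is the Jensen gap (4). For any weights $w$, let $\|\cdot\|_w$ be the norm of $L^2(w)$, and let $\pi_t^w=\sum_iw(i)\pi_t^i$.

All these mixtures lie in the compact convex set $\mathcal K_t$ of distributions on the edges leaving $\mathcal Y_t$ with entries at least $b$. On $\mathcal K_t$, the quantities $Q^\pi$, $1/\mu^\pi(x)$ for $x\in\mathcal Y_t$, the control costs, and $f(\pi;\hat c_t)$ are bounded by $C$ and are $C$-Lipschitz in $\pi$.

**Lemma 6.** *We have $\operatorname{Var}_{w_t}(g_t)\le Cs_t^2$. For $u\ge t$,*
$$\|\pi_u^{w_{t+1}}-\pi_u^{w_t}\|_1\le C\eta\,\gamma^{-(u-t)/2}s_ts_u.$$

*Proof.* The first claim follows from $|g_t(i)-f(\pi_t;\hat c_t)|\le C\|\pi_t^i-\pi_t\|_1$. The ratio $w_{t+1}/w_t$ has mean one under $w_t$ and is a $2\eta$-Lipschitz function of $g_t$. Hence $\|w_{t+1}/w_t-1\|_{w_t}\le C\eta s_t$. Now write
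$$\pi_u^{w_{t+1}}-\pi_u^{w_t}=\sum_iw_t(i)\Big(\frac{w_{t+1}(i)}{w_t(i)}-1\Big)(\pi_u^i-\pi_u),$$
and apply Cauchy–Schwarz together with $w_t\le\gamma^{-(u-t)}w_u$. ∎

The next lemma replaces strong convexity. Regular plans can disagree about the current state only if they recently disagreed about transitions.

**Lemma 7.** *On every trajectory, $S\le C\big(1+\sum_tJ_t\big)$.*

*Proof.* Let $j_t(i)=\sum_x\mu_t^i(x)\|U_t^i(\cdot|x)-Q_t(\cdot|x)\|_1$. By (4) and the inequalities of Pinsker and Jensen, $\|j_t\|_{w_t}^2\le2J_t$.

Take any distribution $\nu_{t_0}$ on $\mathcal Y_{t_0}$, and define $\nu_{t+1}=\nu_tQ_t$ and $\tilde\pi_t(x,y)=\nu_t(x)Q_t(y|x)$. Then
$$\mu_{t+1}^i-\nu_{t+1}=(\mu_t^i-\nu_t)Q_t+\mu_t^i(U_t^i-Q_t).$$
The last term has zero sum and norm at most $j_t(i)$. Each row of $Q_t$ on $\mathcal Y_t$ is a convex combination of the corresponding rows of the $U_t^i$, so $Q_t$ is $a$-regular. Unrolling the recursion with Lemma 3 gives
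$$e_t(i):=\|\pi_t^i-\tilde\pi_t\|_1\le j_t(i)+\|\mu_t^i-\nu_t\|_1\le C\gamma^{t-t_0}+C\sum_{u\le t}\gamma^{t-u}j_u(i).$$
Since $\|\pi_t-\tilde\pi_t\|_1\le\langle w_t,e_t\rangle$, we have $s_t\le2\|e_t\|_{w_t}$. By (5), $\|j_u\|_{w_t}\le\gamma^{-(t-u)/2}\|j_u\|_{w_u}$. Therefore
$$s_t\le C\gamma^{t-t_0}+C\sum_{u\le t}\gamma^{(t-u)/2}\sqrt{J_u}.$$
Square, apply Cauchy–Schwarz to the geometric sum, and sum over $t$. ∎

**Lemma 8.** *On every trajectory and for every $i$,*
$$\sum_t\big(f(\pi_t;\hat c_t)-g_t(i)\big)\le\frac1\eta\log\frac1{w_1(i)}+C\eta S-\sum_tJ_t.$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\log\langle w_t,e^{-\eta g_t}\rangle\le-\eta\langle w_t,g_t\rangle+\eta^2\operatorname{Var}_{w_t}(g_t).$$
The left sides sum to $\log\langle w_1,e^{-\eta\sum_tg_t}\rangle\ge\log w_1(i)-\eta\sum_tg_t(i)$. Rearrange, and use Lemma 6 and the definition of $J_t$. ∎

### 5.2 Regret along the true trajectory

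The idealized problem ignores the learner's actual state distribution and the bias of $\hat c_t$. We bound both effects with one Poisson equation, a device familiar from stochastic approximation (Benveniste et al., 1990).

**Lemma 9.** *For every $i$,*
$$\mathbb E\sum_t\big(\ell_t(X_t,Q_t)-f(\pi_t^i;c_t)\big)\le\mathbb E\sum_t\big(f(\pi_t;\hat c_t)-g_t(i)\big)+C+C\eta\,\mathbb E S.$$

*Proof.* For $x\in\mathcal Y_t$ and $\pi\in\mathcal K_t$, define
$$\varphi_t(x,\pi)=D(Q^\pi(\cdot|x)\|P(\cdot|x))-f(\pi;0)+\frac{c_t(x)\mu_t^i(x)}{\mu^\pi(x)}-\langle\mu_t^i,c_t\rangle.$$
This function is deterministic, bounded by $C$, and $C$-Lipschitz in $\pi$. It has mean zero when $x\sim\mu^\pi$. Since $f(\pi_t;\hat c_t)=c_t(X_t)+f(\pi_t;0)$, substitution gives
$$\ell_t(X_t,Q_t)-f(\pi_t^i;c_t)=f(\pi_t;\hat c_t)-g_t(i)+\varphi_t(X_t,\pi_t).$$
It remains to bound $\mathbb E\sum_t\varphi_t(X_t,\pi_t)$.

For fixed weights $w$, let $\mu_t^w$ and $Q_t^w$ be the marginal and policy of $\pi_t^w$. By linearity, $\mu_t^wQ_t^w=\mu_{t+1}^w$. Set $h_{T+1}^w=0$ and, for $x\in\mathcal Y_t$,
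$$h_t^w(x)=\sum_{u=t}^T(\delta_x-\mu_t^w)\,Q_t^w\cdots Q_{u-1}^w\,\varphi_u(\cdot,\pi_u^w).$$
Lemma 3 gives $|h_t^w|\le C$. The contribution of $\mu_t^w$ vanishes because $\varphi_u$ is centered, so
$$h_t^w=\varphi_t(\cdot,\pi_t^w)+Q_t^wh_{t+1}^w.\tag{6}$$

To compare two weight vectors, replace $w$ by $w'$ in the $u$th summand one factor at a time. Multiplying by a kernel or by a difference of kernels keeps the sum of the row vector equal to zero. Lemma 3 therefore applies on both sides of the replaced factor, and the summand changes by at most $C\gamma^{u-t}\sum_{r=t}^u\|\pi_r^w-\pi_r^{w'}\|_1$. Summing over $u$ gives
$$\|h_t^w-h_t^{w'}\|_\infty\le C\sum_{r\ge t}\gamma^{r-t}\|\pi_r^w-\pi_r^{w'}\|_1.\tag{7}$$

Given the past, $X_{t+1}$ has law $Q_t^{w_t}(\cdot|X_t)$. Apply (6) with $w=w_t$ and telescope. Then (7) and Lemma 6 yield
$$\begin{aligned}
\mathbb E\sum_t\varphi_t(X_t,\pi_t)&\le C+\mathbb E\sum_t\|h_{t+1}^{w_{t+1}}-h_{t+1}^{w_t}\|_\infty\\
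&\le C+C\eta\,\mathbb E\sum_t\sum_{u>t}\gamma^{(u-t)/2}s_ts_u\;\le\;C+C\eta\,\mathbb ES,
\end{aligned}$$
where the last step uses $2s_ts_u\le s_t^2+s_u^2$. ∎

**Proposition 10.** *For each $a$ there is $\eta>0$ such that, for any countable family of $a$-regular plans, any prior, and all $T$ and $i$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^T\ell_t(X_t,Q_t)\le\overline{\mathcal L}_T(U^i)+\frac1\eta\log\frac1{w_1(i)}+C.$$

*Proof.* By Lemmas 7–9, the expected excess cost from round $t_0$ on is at most
$$\frac1\eta\log\frac1{w_1(i)}+C+(C\eta-1)\,\mathbb E\sum_tJ_t.$$
Choose $\eta$ so small that $C\eta\le1$. The earlier rounds cost the learner at most $\mathbb E_P[\sigma]\le C$, and they contribute nonnegatively to $\overline{\mathcal L}_T(U^i)$. ∎

### 5.3 Regret against arbitrary plans

*Proof of Theorem 2.* Let $U$ be one of the $N$ plans. For $k<T$ and $y\in\mathcal Y_{k+1}$, apply Lemma 4 to the law of $U$ on rounds $k+1,\dots,T$ from $y$. Precede the resulting plan by $k$ passive rounds, and call it $G^{k,y}$. For $k=T$, let $G^{k,y}$ be passive. By Lemma 3,
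$$\overline{\mathcal L}_T(G^{k,y})\le k+\mathcal L^{k,y}(U)+C.$$

Mix the trajectory laws of these plans according to the law of $(\sigma,X_{\sigma+1})$ under $U$, which does not depend on the costs. By convexity and Lemma 5, the mixture costs at most $\mathcal L_T(U)+\Gamma_T+C$. A second use of Lemma 4 gives a single $a_0$-regular plan with this guarantee for all costs. Apply Proposition 10 to the $N$ plans so obtained, with the uniform prior, and bound $\Gamma_T$ by Lemma 5. ∎

Theorem 1(a) needs one family that covers every plan. It is constructed in Appendix A.4.

**Lemma 11.** *There is $a>0$ such that, for every $\eta>0$, some countable family of $a$-regular plans and some prior $w_1$ have the following property. For all $T\ge2$, all costs, all plans $U$, all $0\le k\le T$ and all $y\in\mathcal Y_{k+1}$, there is an index $i$ with*
$$\overline{\mathcal L}_T(U^i)+\frac1\eta\log\frac1{w_1(i)}\le k+\mathcal L^{k,y}(U)+C\big(\log T+T^{1/3}V_T(U)^{2/3}\big).$$
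*Here $C$ may depend on $\eta$.*

*Proof of Theorem 1(a).* Take $a$ from Lemma 11, then $\eta$ from Proposition 10, and then the family and prior from Lemma 11. By Lemma 5, some pair $(k,y)$ satisfies $k+\mathcal L^{k,y}(U)\le\mathcal L_T(U)+C\log T$. Apply Proposition 10 to the index that Lemma 11 provides for this pair. ∎

## 6 Discussion

Theorem 1 shows that a finite LMDP either admits fast rates against all slowly changing plans or admits no sublinear regret at all. Bandit feedback changes the minimax regret by at most a constant factor in the cases covered by parts (b) and (c). In the one remaining case, $\mathcal Y$ is a deterministic cycle and there is nothing to choose inside it. Lemma 5 then shows that the passive policy has regret at most $\Gamma_T+C$ against every plan.

Neu and Gómez asked whether $f$ is exp-concave. Our proof does not use that property, but Theorem 2 recovers its best-known consequence, constant regret against finitely many experts, for the actual controlled process.

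The results have two main limitations. First, the constants depend on $|\mathcal X|$, $p_*$ and $H$, and they can be very large. Optimality refers to the dependence on $T$ and $V$ for fixed $P$. Second, we do not give an efficient implementation of Theorem 1(a). Algorithm 1 takes $O(N|\mathcal X|^2)$ operations per round on $N$ given regular plans, but the family in Lemma 11 is infinite. Attaining the same guarantee at a computational cost close to that of following the leader remains open.

## References

- D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. *COLT*, 2021.
- D. Baby and Y.-X. Wang. Optimal dynamic regret in LQR control. *NeurIPS*, 2022.
- A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
- D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 1998.
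- E. Even-Dar, S. Kakade and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- P. Guan, M. Raginsky and R. Willett. Online Markov decision processes with Kullback–Leibler control cost. *IEEE Transactions on Automatic Control*, 2014.
- D. van der Hoeven, N. Zhivotovskiy and N. Cesa-Bianchi. A regret-variance trade-off in online learning. *NeurIPS*, 2022.
- H. J. Kappen. Linear theory for control of nonlinear stochastic systems. *Physical Review Letters*, 2005.
- G. Neu and V. Gómez. Fast rates for online learning in linearly solvable Markov decision processes. *COLT*, 2017.
- G. Neu, A. György, Cs. Szepesvári and A. Antos. Online Markov decision processes under bandit feedback. *IEEE Transactions on Automatic Control*, 2014.
- E. Todorov. Linearly-solvable Markov decision problems. *NIPS*, 2006.
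- A. Wald. *Statistical Decision Functions*. Wiley, 1950.
- Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan and L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
- Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
- Y.-J. Zhang, P. Zhao and M. Sugiyama. Non-stationary online learning for curved losses: improved dynamic regret via mixability. arXiv:2506.10616, 2025.
- P. Zhao, L.-F. Li and Z.-H. Zhou. Dynamic regret of online Markov decision processes. *ICML*, 2022.

## Appendix A. Technical proofs

### A.1 The proof of Lemma 3

A product of $H$ policies that are $a$-regular has all entries at least $a^H$ within each cyclic class. It therefore contracts vectors with zero sum on that class by the factor $1-a^H$. Kernels never increase the $\ell_1$ norm, so we may take $\gamma=\max\{1/2,(1-a^H)^{1/H}\}$. The claim about costs follows by summing over rounds, since each round costs at most $1+B$.

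For $t>H$, the same bound on entries gives $\mu_t^i\ge a^H$ on $\mathcal Y_t$. For $t\le H$, each state of $\mathcal Y_t$ ends a path of $t-1$ edges from $\mathcal Y_1$, so $\mu_t^i\ge a^H/|\mathcal X|$ there. Multiplying by $a$ gives the bound on $\pi_t^i$. ∎

### A.2 The proof of Lemma 4

Let $\theta$ minimize the smooth function $\theta\mapsto\Lambda_\theta(\mathbf U)-F(\theta)$ over $[0,1]^{I\times\mathcal Y}$, and put $\mathbf G=\mathbf G^\theta$. By (3), first-order optimality says that
$$\sum_t\langle\mu_t^{\mathbf U}-\mu_t^{\mathbf G},c_t-\theta_t\rangle\ge0$$
for every $c$ in the cube. Using (3) again,
$$\Lambda_c(\mathbf U)-\Lambda_c(\mathbf G)=D(\mathbf U\|\mathbf G)+\sum_t\langle\mu_t^{\mathbf U}-\mu_t^{\mathbf G},c_t-\theta_t\rangle\ge D(\mathbf U\|\mathbf G).$$

To check regularity, let $x,x'$ lie in one cyclic class $\mathcal Z$. If $t+H\le r'+1$, then (2) gives
$$z_t(x)\ge(p_*/e)^H\max_{\mathcal Z}z_{t+H}\ge(p_*/e)^Hz_t(x').$$
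Otherwise $e^{-H}\le z_t\le1$, and the same comparison of $z_t(x)$ and $z_t(x')$ holds. All successors of a state lie in one cyclic class, so (2) gives $G_t^\theta\ge a_0$ on every edge. ∎

### A.3 The proof of Lemma 5

By the chain rule, the expected control cost of rounds $1,\dots,\sigma$ is the relative entropy between the laws under $U$ and $P$ of the trajectory stopped at $X_{\sigma+1}$. The variational inequality $D(\mathbb Q\|\mathbb P)\ge\mathbb E_{\mathbb Q}Z-\log\mathbb E_{\mathbb P}e^Z$ bounds it below by $\mathbb E_U[\sigma]-\Gamma_T$. State costs are nonnegative. By the Markov property, the remaining rounds cost $\mathbb E_U[\mathcal L^{\sigma,X_{\sigma+1}}(U)]$. This proves the first claim.

The Jordan form of the transient block of $P$ gives $\mathbb P_P[\sigma\ge k]\le Ck^{|\mathcal X|}\varrho^k$ for $k>|\mathcal X|$. Thus $\mathbb E_P[\sigma]\le C$ and
$$\mathbb E_P[e^\sigma]\le C+C\sum_{k\le T}k^{|\mathcal X|}(e\varrho)^k.$$
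This is bounded if $\varrho<1/e$ and polynomial in $T$ if $\varrho=1/e$. ∎

### A.4 The proof of Lemma 11

A *code* on a countable set is a function $\operatorname{len}\ge0$ with $\sum e^{-\operatorname{len}}\le1$. Codes can be concatenated, with later parts depending on earlier ones, and their lengths add. Normalizing a code gives a prior with $\log(1/w_1)\le\operatorname{len}$. We first construct a code for real sequences. Write $\operatorname{TV}(u)=\sum_t|u_{t+1}-u_t|$.

**Lemma 12.** *Fix $\delta\in(0,1]$ and $T\ge2$. There is a coded countable family in $\mathbb R^T$ such that, for each $u\in\mathbb R^T$, some random member $\tilde u$ satisfies $\mathbb E\tilde u=u$, $\|\tilde u-u\|_\infty\le4\delta$ and*
$$\mathbb E\big[\|\tilde u-u\|_2^2+\operatorname{TV}(\tilde u-u)+\operatorname{len}(\tilde u)\big]\le C\big(\log T+T^{1/3}\operatorname{TV}(u)^{2/3}\big).$$
*Here $C$ depends only on $\delta$ and an upper bound on $\|u\|_\infty$.*

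*Proof.* Repeat the last entry of $u$ until its length is a power of two $n<2T$, and put $v=\operatorname{TV}(u)$. The orthonormal Haar basis consists of the constant vector and, for each $l=2,4,\dots,n$, a level of $N=n/l$ vectors. Each of these equals $\pm l^{-1/2}$ on the two halves of a dyadic interval of length $l$.

Round every coefficient $\alpha$ of $u$ to one of the adjacent multiples of $\delta$, at random and without bias. Call the result $\tilde\alpha$, and let $\tilde u$ have these coefficients. Then $\mathbb E\tilde u=u$ and
$$\|\tilde u-u\|_\infty\le\delta\Big(n^{-1/2}+\sum_{j\ge1}2^{-j/2}\Big)\le4\delta.$$
Also $\mathbb E|\tilde\alpha|=|\alpha|$ and $\mathbb E|\tilde\alpha-\alpha|\le\min\{\delta,2|\alpha|\}$. A coefficient at level $l$ is at most $\sqrt l/2$ times the variation of $u$ on its interval. Hence $\sum|\alpha|\le v\sqrt l/2$ on that level.

Code the constant coefficient as an integer multiple of $\delta$, with length $C\log T$. Each level is an integer vector in $\mathbb Z^N$ times $\delta$. Code its $\ell_1$ norm $A$ with length $\log((A+1)(A+2))$, and then code it uniformly among the at most $2^{\min\{A,N\}}\binom{A+N}{A}$ vectors of that norm. The logarithm of the binomial coefficient is at most $A\log(2eN/A)$ if $A\le N$, and at most $N\log(2eA/N)$ otherwise. So the level has length at most $C(1+\chi(A,N))$, where
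$$\chi(A,N)=\min\{A^{5/6}N^{1/6},\,A^{1/2}N^{1/2}\}\ge\min\{A,N\}.$$

Put $\chi_l=\chi(v\sqrt l/\delta,\,n/l)$. Since $\chi$ is concave and increasing in $A$, the expected length of level $l$ is at most $C(1+\chi_l)$. On this level we also have $\sum\mathbb E|\tilde\alpha-\alpha|\le\chi_l$. If $v=0$, all $\chi_l$ vanish. Otherwise, with $l_0=(n/v)^{2/3}$,
$$\chi_l\le Cn^{1/3}v^{2/3}\min\{(l/l_0)^{1/4},(l/l_0)^{-1/4}\},$$
and the sum over dyadic $l$ is at most $Cn^{1/3}v^{2/3}$.

Finally, Parseval's identity gives $\|\tilde u-u\|_2^2\le\sum|\tilde\alpha-\alpha|$. Each Haar vector has variation at most $4$, so $\operatorname{TV}(\tilde u-u)\le4\sum|\tilde\alpha-\alpha|$. Restricting to the first $T$ entries completes the proof. ∎

We now prove Lemma 11. Set
$$\varepsilon_0=a_0^{H+1}/8,\qquad a=\varepsilon_0^{H+1}/2,\qquad V=V_T(U),\qquad\Psi=\log T+T^{1/3}V^{2/3}.$$
Since $V\le2T$, we have $V\le2\Psi$. We describe a plan that is passive in the first $k$ rounds and after round $T$. The first $k$ rounds cost at most $k$. On the rounds in between we compare it with $U$, restricted to $\mathcal Y$ and started from $X_{k+1}=y$. The family consists of all descriptions of the form below that yield $a$-regular plans.

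**Step 1: splitting the rounds.** Let $m_t$ be the smallest probability that $U_t$ gives to an edge of $\mathcal Y$. Then $\operatorname{TV}(m)\le V$. For a threshold $\varepsilon$, call a round in $\{k+1,\dots,T\}$ *interior* if $m_t\ge\varepsilon$ and *boundary* otherwise.

The number $K$ of changes of type, integrated over $\varepsilon$, is at most $V$. Hence some $\varepsilon\in[\varepsilon_0,2\varepsilon_0]$ has $K\le V/\varepsilon_0$, and we fix it. Describing $T$, $k$, $K$, the change points and the first type takes length at most
$$C\log T+K\log(eT/K)\le C\Psi.$$

**Step 2: interior rounds.** Let $\mathcal S$ be the affine space of real functions on the edges of $\mathcal Y$ that have equal inflow and outflow at each state and mass one on the edges leaving each cyclic class. For an $a$-regular policy $Q$, let $\pi_Q\in\mathcal S$ be its stationary edge distribution multiplied by the period.

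The map $Q\mapsto\pi_Q$ is smooth on the compact convex set of $a$-regular policies, because they are all irreducible. It is therefore Lipschitz. If $Q$ is $\varepsilon_0$-regular, then $\pi_Q\ge\varepsilon_0^{H+1}=2a$. Conversely, any $\pi\in\mathcal S$ with $\pi\ge a$ is of the form $\pi_Q$ for the $a$-regular policy $Q=Q^\pi$, which is Lipschitz in $\pi$.

Let $f_t(\pi)$ be $f(\cdot\,;c_t)$ evaluated at the restriction of $\pi$ to the edges leaving $\mathcal Y_t$. Any $a$-regular plan $W$, on any interval $I$ and from any starting distribution on the track, satisfies
$$\Big|\text{cost of }W\text{ on }I-\sum_{t\in I}f_t(\pi_{W_t})\Big|\le C\Big(1+\sum_{t,t+1\in I}\|W_{t+1}-W_t\|\Big).\tag{8}$$
To see this, let $p_t$ be the law of the state and $\nu_t$ the marginal of $\pi_{W_t}$ on $\mathcal Y_t$. Then
$$p_{t+1}-\nu_{t+1}=(p_t-\nu_t)W_t+(\nu_tW_t-\nu_{t+1}).$$
Since $\nu_tW_t$ is the marginal of $\pi_{W_t}$ on $\mathcal Y_{t+1}$, the last term has norm at most $C\|W_{t+1}-W_t\|$. Lemma 3 now bounds $\sum_t\|p_t-\nu_t\|_1$ by the right side of (8), which proves (8).

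If there are interior rounds, let $U_t'$ be the policy of the latest interior round up to $t$, or of the first one if none has occurred yet. Put $u_t=\pi_{U_t'}$. This sequence has variation at most $CV$. Apply Lemma 12 to each of its coordinates in an orthonormal affine frame of $\mathcal S$, with a constant $\delta$ so small that $\|\tilde u_t-u_t\|_\infty\le a$. Then $\tilde u_t\in\mathcal S$ and $\tilde u_t\ge a$. Our plan uses $Q^{\tilde u_t}$ in interior rounds.

The Hessian of $f_t$ is bounded on $\{\pi\ge a\}$, so unbiasedness gives
$$\mathbb Ef_t(\tilde u_t)\le f_t(u_t)+C\,\mathbb E\|\tilde u_t-u_t\|_2^2.$$
Apply (8) to both plans on each of the at most $K+1$ interior intervals. By Lemma 12, the excess cost on these intervals plus $\operatorname{len}(\tilde u)/\eta$ has expectation at most $C\Psi$. Fix a realization of $\tilde u$ that meets this bound.

**Step 3: boundary rounds.** Let $L\ge\varepsilon_0^{-1/2}$ be an integer to be chosen. Cut each boundary interval into blocks of length $L$ and a shorter remainder. Call a block *slow* if the variation of $U$ inside it is at most $L^{-2}$, and *fast* otherwise. The description records the type of each block.

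Consider a slow block. Choose a policy $\tilde U$ within $L^{-2}$ of its first policy, and a distribution $\tilde\nu$ within $L^{-1}$ of the comparator's state distribution at its start. Both come from fixed nets, so the description has length at most $C\log L$. Here and in the rest of this step, $C$ does not depend on $L$ until $L$ is fixed.

Let $\tilde{\mathbf U}$ be the law of running $\tilde U$ from $\tilde\nu$ on the block. Its state marginals are within $3/L$ of the comparator's. Since $x\log x$ is $\frac12$-Hölder on $[0,1]$, the control costs in each state differ by at most $C/L$. The two total costs on the block thus differ by at most $C$.

On this block, our plan is the one that Lemma 4 assigns to $\tilde{\mathbf U}$. Let $\mathbf G$ be its law from $\tilde\nu$. We claim that
$$D(\tilde{\mathbf U}\|\mathbf G)\ge32\varepsilon_0^2\lfloor L/(2H)\rfloor.\tag{9}$$
Some edge $(x,x')$ has $\tilde U(x'|x)\le2\varepsilon_0+L^{-2}\le4\varepsilon_0$. Any $2H$ consecutive rounds contain a window $t-H,\dots,t$ with $x\in\mathcal Y_t$. Given any value of $X_{t-H}$, the event $\{X_t=x,X_{t+1}=x'\}$ has probability at most $4\varepsilon_0$ under $\tilde{\mathbf U}$ and at least $a_0^{H+1}=8\varepsilon_0$ under $\mathbf G$. By data processing and Pinsker's inequality, the window contributes at least $32\varepsilon_0^2$ to the chain-rule expansion of the relative entropy. Summing over disjoint windows proves (9).

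By Lemmas 3 and 4, whatever our plan's distribution at the start of the block, its excess cost on the block plus $1/\eta$ times the block's description length is at most
$$C+\frac{C\log L}{\eta}-32\varepsilon_0^2\lfloor L/(2H)\rfloor.$$
Fix $L$, depending only on $P$ and $\eta$, so that this is nonpositive.

On fast blocks and remainders our plan is passive. There are at most $VL^2+K+1$ of them. Each costs at most $L$ and needs constant description length, so together they contribute at most $C\Psi$. Adding the three steps proves the lemma. ∎

## Appendix B. Lower bounds

Throughout this appendix the learner has full information and may randomize.

### B.1 The proof of Theorem 1(b)

We reduce the problem to estimating a Bernoulli parameter.

**A family of optimal policies.** Some cycle in $\mathcal Y$ misses some state $x^*\in\mathcal Y$. Indeed, if a shortest cycle visited all states, any further edge would create a shorter one.

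For $\theta\in[0,1]$, let $\lambda_\theta,v_\theta,Q^*_\theta$ be the solution from Section 2.1 on $\mathcal Y$ for the cost $\theta\mathbb 1\{x=x^*\}$, with $v_\theta(x^*)=0$. These are smooth in $\theta$ because the Perron eigenvalue is simple. Also $0\le\lambda_\theta\le\theta$, and all $Q_\theta^*$ are $a'$-regular for some $a'>0$.

We have $Q_0^*=P$. If also $Q_1^*=P$, then $\mathbb 1\{x=x^*\}=\lambda_1+v_1(x)-v_1(y)$ on every edge. Averaging over a cycle that misses $x^*$ would give $\lambda_1=0$, and averaging over one through $x^*$ would give $\lambda_1>0$. So $Q_1^*\ne P$. Hence there are an edge $(x^\circ,y^\circ)$ and an interval $[\theta_-,\theta_+]\subset(0,1)$ on which $q(\theta)=Q^*_\theta(y^\circ|x^\circ)$ satisfies $|q'|\ge\kappa$.

**The environment.** Fix a block length $n$ and a width $0<\Delta\le\Delta_0:=\theta_+-\theta_-$. Split time into blocks of length $n$. Let $\theta_t$ be constant on each block, drawn independently across blocks from the density
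$$\frac2\Delta\sin^2\frac{\pi(\theta-\theta_-)}{\Delta}\quad\text{on }[\theta_-,\theta_-+\Delta].$$
Given these parameters, draw independent $\xi_t\sim\mathrm{Bernoulli}(\theta_t)$. Set $c_t(x)=\xi_t\mathbb 1\{x=x^*\}$ on $\mathcal Y$ and $c_t=1$ elsewhere.

The comparator $U$ uses $Q^*_{\theta_t}$ on $\mathcal Y$ and $P$ elsewhere. With $W=\Delta(\lceil T/n\rceil-1)$, it always satisfies $V_T(U)\le CW$. Define
$$D_t=\begin{cases}D\big(Q_t(\cdot|X_t)\|Q^*_{\theta_t}(\cdot|X_t)\big),&X_t\in\mathcal Y,\\1-\theta_+,&X_t\notin\mathcal Y.\end{cases}$$
Given the parameters, $\xi_t$ is independent of $(X_t,Q_t)$, so (1) applies to the expected cost in $\mathcal Y$. The value terms telescope up to an error of $C(1+W)$. A transient round costs the learner at least $1\ge\lambda_{\theta_t}+D_t$, and the comparator spends at most $C$ expected rounds in transient states. Therefore
$$\mathbb ER_T(U)\ge\sum_{t\le T}\mathbb ED_t-C(1+W).\tag{10}$$

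**From control to estimation.** Let $\mathcal T$ be the set of rounds $H<t\le T$ with $x^\circ\in\mathcal Y_t$, and fix $t\in\mathcal T$. Let $\mathcal G$ be generated by all the parameters, all the $\xi_s$, and $X_{t-H}$. Put
$$p=\mathbb P[X_t=x^\circ\mid\mathcal G],\qquad\hat q=\mathbb P[X_{t+1}=y^\circ\mid X_t=x^\circ,\mathcal G],$$
with $\hat q=0$ if $p=0$. We claim that
$$\mathbb E\Big[\sum_{s=t-H}^tD_s\,\Big|\,\mathcal G\Big]\ge\kappa\big(\hat q-q(\theta_t)\big)^2.\tag{11}$$

The square is at most one. If $X_{t-H}\notin\mathcal Y$, the term $D_{t-H}$ suffices. Otherwise the comparator, started from $X_{t-H}$, is at $x^\circ$ in round $t$ with probability at least $b'=(a')^H$. If $p\le b'/2$, then convexity, the chain rule and Pinsker's inequality show that the terms with $s<t$ contribute at least $(b')^2/2$. If $p>b'/2$, then convexity and Pinsker's inequality give $\mathbb E[D_t|\mathcal G]\ge2p(\hat q-q(\theta_t))^2$. This proves (11).

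Given the environment, the law of $X_1,\dots,X_{t+1}$ depends only on $\xi_1,\dots,\xi_{t-1}$. Thus $\hat q$ is a randomized estimator based on these observations. At most $\min\{t,n\}$ of them come from the current block, and the others are independent of that block. Clipping $\hat q$ to $q([\theta_-,\theta_+])$ and inverting $q$ gives an estimator $\hat\theta$ with $|\hat q-q(\theta_t)|\ge\kappa|\hat\theta-\theta_t|$.

We use the van Trees inequality (Gill and Levit, 1995). Let $\theta$ have a smooth density on a closed subinterval of $(0,1)$, vanishing at the endpoints, with Fisher information $I_0$. Then any estimator based on $m$ independent Bernoulli$(\theta)$ observations has mean squared error at least
$$\Big(m\,\mathbb E\frac1{\theta(1-\theta)}+I_0\Big)^{-1}.$$
Our density has $I_0=4\pi^2/\Delta^2$. Sum (11) over $t\in\mathcal T$, which counts each $D_s$ at most $H+1$ times. With (10), this gives
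$$\mathbb ER_T(U)\ge\kappa\sum_{t\in\mathcal T}\frac1{\min\{t,n\}+\Delta^{-2}}-C(1+W).\tag{12}$$

**Choosing the parameters.** The set $\mathcal T$ consists of one residue class modulo the period, restricted to $(H,T]$. Take first $n=T$ and $\Delta=\Delta_0$. Then $W=0$, and (12) gives $\mathcal R_T(V)\ge\mathcal R_T(0)\ge\kappa\log T-C$.

For $0<V\le T$, take $n=\lceil(C_1T/V)^{2/3}\rceil$ and $\Delta=\Delta_0/\sqrt n$, where $C_1$ is a large constant. Then $W\le Tn^{-3/2}\le V/C_1$, so $V_T(U)\le V$. For large $T$, (12) is at least $\kappa T/n-CTn^{-3/2}-C$. Since $n\ge C_1^{2/3}$, a large enough $C_1$ makes the second term at most half the first. Hence $\mathcal R_T(V)\ge\kappa T^{1/3}V^{2/3}-C$.

Averaging the two bounds proves the claim for large $T$, uniformly in $V$. ∎

### B.2 The proof of Theorem 1(c)

In each case we use two cost sequences that agree for $m$ rounds. The learner's state $X_{m+1}$ then has the same law under both. Let $r$ be the probability that it is transient. On that event, all earlier states were transient too. We also use that the passive chain spends at most $C$ expected rounds in transient states, which holds for every finite chain.

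**Assumption 1 fails.** Then $x_1$ is transient. A shortest path from $x_1$ to a recurrent state determines a track $(\mathcal Y_t)$. Let $U$ be the stationary policy that follows this path and is passive elsewhere. Under $P$, the probability $\mathbb P[X_t\in\mathcal Y_t]$ is nondecreasing, and its limit $p$ is less than one.

Take $m=\lceil T/3\rceil$. In both sequences, transient states always cost $1$ and recurrent states cost $0$ up to round $m$. Afterwards, the first sequence charges $1$ on $\mathcal Y_t$ and $0$ on the other recurrent states, and the second does the reverse. The learner's two expected costs sum to at least
$$2rm+(1-r)(T-m)\ge T-m.$$
The passive policy pays at most $p(T-m)+C$ on the first sequence, and $U$ pays at most $C$ on the second. One of the two regrets is therefore at least $(1-p)(T-m)/2-C$.

**Assumption 2 fails.** Some communicating class $\mathcal Z$ of transient states has Perron eigenvalue $\varrho\in(1/e,1)$, with positive right eigenvector $h$. Let $U$ be the stationary policy that follows a shortest path to $\mathcal Z$ and then stays there using
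$$U(y|x)=\frac{P(y|x)h(y)}{\varrho\,h(x)},\qquad x,y\in\mathcal Z.$$
Its control costs telescope to at most $(1-\delta)T+C$, where $\delta=1-\log(1/\varrho)\in(0,1)$.

Take $m=\lfloor\delta T/4\rfloor$. The first sequence is always the indicator of the transient states. The second switches to the indicator of the recurrent states after round $m$. On the first, the regret against $P$ is at least $rm-C$. On the second, the regret against $U$ is at least
$$(1-r)(T-m)-m-(1-\delta)T-C\ge(\delta/2-r)T-C.$$
The first bound is linear in $T$ if $r\ge\delta/4$, and the second is linear otherwise. ∎
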